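\documentclass[aps,pra,amsmath,amssymb,amsfonts,floatfix,nofootinbib]{revtex4}
\usepackage{algorithm}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vp}[1]{v^{\otimes #1}}

\begin{document}

\title{Low-Degree Polynomials Are Optimal for Tensor PCA If Recovery Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The low-degree heuristic predicts what an efficient algorithm can learn about a planted signal. We derive its predictions for tensor PCA, to every order, from the assumption that the spike is hard to recover. We treat order $p\geq 3$, dimension $N$, Gaussian noise, a Haar random unit spike, and signal strength between a large multiple of $N^{1/2}$ and a small multiple of $N^{p/4}$. Suppose that the acceptance probability of any test, classical or quantum, differs from its prediction by polynomials of degree less than $D$ by more than an explicit bound, which for even $pD$ is $e^{O(D)}$ times the norm of the first omitted term. Then $N^{O(D+\log\log N)}$ black-box calls to the test recover the spike at $1+\epsilon$ times the signal strength, and $N^{O(D)}$ calls suffice at $N^\epsilon$ times the signal strength. A similar result holds for bounded estimators. If polynomial-time recovery is impossible at strength $N^\alpha$ for every $\alpha<p/4$, this determines the best polynomial-time advantage in detection, including the constant. The proof rests on a bound for guiding states: preparing a state on $j$ bosons with fidelity $(Cj/N)^{j/2}$ with the spike already allows recovery with $N^{O(j+\log\log N)}$ calls. For even $j$ this threshold is sharp up to the constant $C$. It follows that the decay in the density of states assumed in Hastings' accelerated algorithms cannot hold for any Hamiltonian on $j$ bosons computable classically in time $N^{O(j)}$, unless a classical algorithm recovers a slightly stronger spike in time $N^{O(j+\log\log N)}$.
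\end{abstract}
\maketitle

In \cite{rm}, tensor principal component analysis (tensor PCA) was introduced as the problem of finding a unit vector $v\in\R^N$, the spike, from a tensor $T=s\,\vp{p}+G$, where $G$ is Gaussian noise. This is statistically possible once $s\gg\sqrt N$, but known polynomial-time algorithms need $s$ of order $N^{p/4}$. It is convenient to write
\be
\beta=sN^{-p/4},\qquad \ell=\beta^{-4/(p-2)}.
\ee
For small $\beta$, spectral algorithms \cite{wem,h20} use a Hamiltonian on roughly $\ell$ bosons and take time $N^{O(\ell)}$; the logarithmic losses in the first analyses were removed in \cite{kx} (see also \cite{li}). Quantum algorithms \cite{h20,sokb} gain a quartic speedup by starting from a \emph{guiding state}. On $j$ bosons, this state has fidelity about $N^{-j/2}$ with $\vp{j}$, while a random state has fidelity about $N^{-j}$.

Recently, Hastings \cite{h26} proposed to accelerate these algorithms by using fewer bosons. The Hamiltonian then cannot isolate the spike, but projecting onto its large eigenvalues might still remove most of the noise from the guiding state. This requires a polynomially small density of states at large eigenvalues, which is in doubt after \cite{kx}; the limiting spectrum of the closely related Kikuchi matrices is studied in \cite{bknpw}. The analysis of \cite{h26} also covers only detection, leaving recovery open.

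Both issues are cases of one question. If an algorithm does not have enough time to find the spike, how much can it still learn about it? The standard answer is the low-degree heuristic \cite{hopkins,kwb,sw}: it learns only what polynomials of low degree in $T$ can learn. These polynomials are well understood for tensor PCA \cite{kwb,kmw}. The step from polynomials to arbitrary algorithms, however, is a conjecture, and some general forms of that conjecture are false \cite{bhjk}.

In this paper we prove that step for tensor PCA with a Haar random spike, assuming only that recovery is hard. The proof is an unconditional reduction. It treats the given algorithm as a black box with classical inputs, so it applies equally to quantum algorithms. For a test, the statement is that the acceptance probability on spiked tensors agrees with the prediction from degrees less than $D$ up to an error
\be
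\label{testerror}
(O(D)/\ell)^{(p-2)D/4},
\ee
or else $N^{O(D+\log\log\ell)}$ calls to the test recover a slightly stronger spike. For fixed $D$ the error is $O(\beta^D)$. It remains small up to $D$ of order $\ell$, the degree at which polynomials themselves begin to solve the problem. The first case, $D=1$, says that any advantage larger than a constant times $\beta$ leads to recovery.

The closest earlier results concern other problems. Nagda and Raghavendra \cite{nr} showed that the planted clique hypothesis implies that low-degree tests have the optimal advantage for planted clique, and constructed a modified planted distribution which is much harder to detect. Nagda and Wein \cite{nw} related weak and strong testing in the spiked Wigner model, losing only a factor $1+\epsilon$ in the signal; precise error rates for that model had been obtained from a low-degree conjecture in \cite{mw}. The idea of deriving low-degree optimality from a coarse hardness assumption is due to these works. For planted clique, search and decision are also known to be equivalent in a strong sense \cite{hs}. For tensor PCA, a reduction in the direction opposite to ours, turning a recovery algorithm into a test, appears in \cite{bb}.

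Let us explain the main idea. Suppose that an algorithm in dimension $n$ outputs a vector $u$ with a small overlap $\rho$ with $v$. We take an instance in dimension $n-1$ and add a \emph{ghost coordinate}, filling the new entries of the tensor with noise of our own. The algorithm cannot know that this coordinate is special. Had $v$ been tilted slightly toward the ghost coordinate, $u$ would have tilted too, and to first order the only evidence of the tilt lies in the new entries. So the output must respond to our noise, and it must respond along the direction $\vp{(p-1)}$. We can measure this response by resampling the noise. This is the argument behind the Cram\'er--Rao inequality, used here as an algorithm.

In effect, this runs the tensor power method backward. The forward method has an unstable fixed point $\rho_*$, below which the overlap shrinks \cite{rm}. For the backward method that fixed point is attracting. So we run backward until we almost reach $\rho_*$, raise the signal slightly, and then run forward. Ghost coordinates also let us turn a good guiding state on many bosons into a good vector. Finally, the error in the low-degree prediction is a Taylor remainder, and if it is large then a derivative of the given algorithm is a good guiding state.

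In \cref{background}, we fix notation and collect some tools. In \cref{reduction}, we state the results and deduce the low-degree statement from the bound on guiding states. That bound is proven in \cref{bosons,rounding,multistep,recovery}. In \cref{dos}, we return to the density of states.

Our main results are \cref{guide}, on guiding states, and \cref{lowdeg}, on low-degree polynomials.

\section{Background Results}
\label{background}

Fix $p\geq3$. An \emph{instance at $(n,s)$} is a tensor
$$T=s\,\vp{p}+G\in(\R^n)^{\otimes p},$$
where $v$ is uniform on the unit sphere and $G$ has independent standard Gaussian entries. We call $s$ the strength; in the notation of \cite{h26}, $s=\lambda N^{p/2}$. The model with symmetrized noise is equivalent, since the missing noise can be added back. We write $|\cdot|$ for the Euclidean (Frobenius) norm. The \emph{overlap} of a unit tensor $X$ of order $m$ is $|\ip{X}{\vp m}|$. We write $\E_s$ for the expectation over an instance at $(N,s)$ and any randomness of the algorithm, so that $\E_0$ refers to pure noise. Algorithms know the dimension and the strength. Our reductions use exact real arithmetic, Gaussian sampling and singular value decompositions.

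We use three operations on instances.
\begin{itemize}
\item \emph{Splitting} \cite{bbh,sokb}. If $\sum_i s_i^2\leq s^2$, an instance of strength $s$ can be turned into instances of strengths $s_i$ with the same spike and independent noise. To do so, append tensors of pure noise and apply a suitable orthogonal matrix to the list. We call the resulting instances \emph{fresh}. In particular, $rT+\sqrt{1-r^2}\,Z$, with $Z$ pure noise, has strength $rs$.
\item \emph{Rotating.} We may apply a Haar random rotation to the input of an algorithm and undo it on the output. Any guarantee which holds on average over $v$ then holds for each fixed $v$. We always assume that this has been done.
\item \emph{Padding.} We may increase the dimension by filling the new entries with noise.
\end{itemize}

For independent spikes $v,v'\in\R^N$, let $\mu_m=\E\ip{v}{v'}^m$. This vanishes for odd $m$, while for even $m$ with $2\leq m\leq N$,
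\be
\label{moments}
\mu_m=\frac{(m-1)!!}{N(N+2)\cdots(N+m-2)},\qquad \Bigl(\frac{m}{2eN}\Bigr)^{m/2}\leq\mu_m\leq\Bigl(\frac mN\Bigr)^{m/2}.
\ee

Now we recall the low-degree expansion \cite{kwb}. Let ${\rm He}_d$ be the monic Hermite polynomials. For $j\geq0$, define the polynomials
\be
\Lambda_d(T)=\frac{s^d}{d!}\,\E_{v'}\bigl[v'^{\otimes j}\,{\rm He}_d(\ip{T}{v'^{\otimes p}})\bigr],
\ee
whose values are tensors of order $j$. They satisfy
\be
\label{normd}
\E_0|\Lambda_d|^2=\frac{s^{2d}}{d!}\,\mu_{j+pd}.
\ee
Given $v$, the likelihood ratio is $e^{s\ip{T}{\vp p}-s^2/2}$. Expanding it, any algorithm with a bounded output $X$ of order $j$ obeys
\be
\label{series}
\E_s\ip{X}{\vp j}=\sum_{d\geq0}\E_0\ip{X}{\Lambda_d}.
\ee
For $j=0$ and $X\in\{0,1\}$, the left side is the acceptance probability of a test. The low-degree prediction is that, for a fast algorithm, the series may be truncated.

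We will need Borell's reverse hypercontractive inequality \cite{borell,morss} in the following form. If $G,G'$ are standard Gaussian vectors with correlation $r\in[0,1)$, and $f,h$ take values in $[0,1]$, then
\be
\label{rhc}
\E[f(G)h(G')]\geq(\E f\cdot\E h)^{1/(1-r)}.
\ee
We also need to pass from a second moment to a probability.

\begin{lemma}
\label{level}
Let $Z\in[0,1]$ be random with $\E Z^2\geq\omega^2>0$, and let $0<\delta\leq1/2$. Then for some $L=(1+\delta)^i$, with $i\geq 0$ an integer,
$$\Pr[Z\geq(1-\delta)L\omega]\geq\delta L^{-3}/2.$$
In particular, $L\leq2/\omega$.
\begin{proof}
Let $y_i=(1-\delta)(1+\delta)^i\omega$. Then $\E Z^2\leq y_0^2+\sum_i(y_{i+1}^2-y_i^2)\Pr[Z\geq y_i]$. If the claim failed for every $i$, this would be less than $y_0^2[1+\delta(2+\delta)(1+\delta)/2]\leq(1-\delta)^2(1+2\delta)\omega^2\leq\omega^2$.
\end{proof}
\end{lemma}

\section{The Reduction}
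\label{reduction}

Fix $0<\epsilon<1$. In each theorem below, $C$ is a sufficiently large constant depending only on $p$ and $\epsilon$, and we assume
\be
\label{range}
C\sqrt N\leq s\leq N^{p/4}/C.
\ee
This forces $N$ and $\ell$ to be large. No implied constant depends on $N$, $s$, $j$ or $D$, except where $j$ and $D$ are said to be fixed.

We say that an algorithm $\mathcal A$ \emph{yields recovery at order $m$} if there are two classical randomized procedures, calling $\mathcal A$ as a black box, with the following properties. The first takes an instance at $(N,(1+\epsilon)s)$, and its running time and number of calls are at most $N^{C(m+\log\log\ell)}$. The second takes an instance at $(N,N^\epsilon s)$, and its running time and number of calls are at most $N^{Cm}$. With probability at least $1-2/N$, each outputs a unit vector $u$ with
$$\ip uv^2\geq1-CN/s^2.$$
The procedures that we construct need no information about $\mathcal A$.

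\begin{theorem}
\label{guide}
Assume \cref{range} and let $1\leq j\leq N/C$. Suppose that $\mathcal A$ outputs a real tensor $X$ of order $j$, with $|X|\leq1$, such that
\be
\label{fidelity}
\E_s\ip{X}{\vp j}^2\geq(Cj/N)^{j/2}.
\ee
Then $\mathcal A$ yields recovery at order $j$.
\end{theorem}

The same holds, with a larger $C$, if $\mathcal A$ prepares a pure or mixed quantum state on $j$ bosons whose mean fidelity with $\vp j$ is at least $(Cj/N)^{j/2}$. Indeed, tomography on $N^{O(j)}$ copies gives the density matrix to sufficient accuracy, and we take $X$ to be an eigenvector of its real part, sampled according to its eigenvalue.

For even $j$, the threshold is sharp up to the value of $C$: the normalized tensor $\E[v'^{\otimes j}]$ has fidelity $\mu_j$ with every spike. The input state $(T/|T|)^{\otimes j/p}$ of \cite{h20,h26} has fidelity about $\beta^{2j/p}N^{-j/2}$, so at fixed $\beta$ it has the optimal power of $N$.

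\begin{theorem}
\label{lowdeg}
Assume \cref{range}. Let $j\geq0$ and $D\geq1$, with $m=j+pD\leq N/C$. Suppose that $\mathcal A$ outputs a real tensor $X$ of order $j$, with $|X|\leq1$. Then either
\be
\label{prediction}
\Bigl|\E_s\ip{X}{\vp j}-\sum_{d<D}\E_0\ip{X}{\Lambda_d}\Bigr|\leq\frac{s^D}{\sqrt{D!}}\Bigl(\frac{Cm}{N}\Bigr)^{m/4},
\ee
or $\mathcal A$ yields recovery at order $m$.
\begin{proof}[Proof, assuming \cref{guide}]
Let $f(T)=\E[X\mid T]$ and $\phi(t)=\E_t\ip{X}{\vp j}$. The series (\ref{series}) is the Taylor series of $\phi$ at zero. So the left side of \cref{prediction} equals $(s^D/D!)\,|\E\,\phi^{(D)}(t)|$, where $t\in[0,s]$ is random with density $D(s-t)^{D-1}/s^D$.

Let $T$ be an instance of strength $s_1=(1+\epsilon/3)s$. Put $r=t/s_1$ and $\tau=\sqrt{1-r^2}$, so that $\tau\geq\tau_0$ for some $\tau_0(\epsilon)>0$. With $Z$ pure noise, $rT+\tau Z$ has strength $t$. Changing this strength by $a$ is the same as shifting $Z$ by $a\vp p/\tau$. Hence
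$$\phi^{(D)}(t)=\tau^{-D}\,\E\bigl[\ip{f(rT+\tau Z)}{\vp j}\,{\rm He}_D(\ip{Z}{\vp p})\bigr].$$
Let $\mathbf H_D(Z)$ be the Hermite tensor of degree $D$ on $\R^{N^p}$, so that $\ip{\mathbf H_D(Z)}{w^{\otimes D}}={\rm He}_D(\ip Zw)$ for unit $w$. The components of $\mathbf H_D/\sqrt{D!}$ in an orthonormal basis of symmetric tensors are orthonormal random variables. So, by Bessel's inequality, the order $m$ tensor
$$U=\E_Z\bigl[f(rT+\tau Z)\otimes\mathbf H_D(Z)\bigr]/\sqrt{D!}$$
has $|U|\leq1$ for all $T$ and $t$. Also, $\phi^{(D)}(t)=\tau^{-D}\sqrt{D!}\;\E[\ip{U}{\vp m}\mid t]$. If \cref{prediction} fails, it follows that
$$\bigl(\E\ip{U}{\vp m}^2\bigr)^{1/2}\geq\tau_0^D(Cm/N)^{m/4},$$
where the expectation includes $t$.

Now draw $t$ and estimate $U$. One call to $\mathcal A$ gives an unbiased sample of $U$ with second moment at most $N^{pD}$. Average $N^{3m}$ samples and project onto the unit ball. The root mean square error is at most $N^{-m}$. Since $D\leq m$, for large $C$ the result meets the hypothesis of \cref{guide}, with $m,s_1,\epsilon/3$ in place of $j,s,\epsilon$.
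\end{proof}
\end{theorem}

By \cref{moments,normd}, for even $m$ the right side of \cref{prediction} is within a factor $e^{O(m)}$ of the norm of $\Lambda_D$, the first omitted term. For $j=0$ it gives \cref{testerror}.

Taking $j=0$ and $D=1$ shows that, for $\beta$ below a small constant, every algorithm for detection yields recovery. The overhead $N^{O(\log\log\ell)}$ is negligible on the scale $N^{\Theta(\ell)}$ of the spectral algorithms. So any polynomial speedup for detection, such as those proposed in \cite{h26}, carries over to recovery at $1+\epsilon$ times the signal. (We do not show that the particular recovery step suggested there succeeds.)

We now specialize to polynomial time. Fix either the classical or the quantum model of computation. The \emph{recovery hypothesis} is that, for every $\alpha\in(1/2,p/4)$, every polynomial-time algorithm at $(N,N^\alpha)$ finds a unit $u$ with $\ip uv^2\geq1/2$ with probability at most $1/2$, for all large $N$. The \emph{advantage} of a test $X\in\{0,1\}$ is $\E_sX-\E_0X$.

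\begin{corollary}
\label{poly}
Assume the recovery hypothesis, and let $s=N^\alpha$ with $\alpha\in(1/2,p/4)$. Then the following hold for polynomial-time algorithms in the same model.
\begin{itemize}
\item[(a)] For fixed $j$ and $D$, the left side of \cref{prediction} is $O(\beta^DN^{-j/4})$ whenever $|X|\leq1$. Conversely, this statement for all $\alpha$ implies the recovery hypothesis.
\item[(b)] The best advantage of a test is
$$(1+o(1))\sqrt{\frac{(p-1)!!}{2\pi}}\;\beta\quad(p\text{ even}),\qquad(1+o(1))\sqrt{\frac{(2p-1)!!}{4\pi}}\;\beta^2\quad(p\text{ odd}).$$
\item[(c)] For odd $p$, the best value of $\E_s\ip uv$ for a unit output $u$ is $(1+o(1))\sqrt{p!!}\,\beta N^{-1/4}$.
\item[(d)] For each fixed $D$, there is a polynomial-time rule which keeps a spiked instance with probability $1/2+o(1)$, such that no test distinguishes the kept instances from pure noise with advantage more than $O(\beta^D)$.
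\end{itemize}
\begin{proof}
For (a), apply \cref{lowdeg} with $\alpha+\epsilon<p/4$. For the converse, take $X=u\otimes u$ and $D=1$, which gives $\E_s\ip uv^2=o(1)$.

For (b), take $j=0$, so $\Lambda_0=1$. If $p$ is even, the advantage is $\E_0[X\Lambda_1]+O(\beta^2)$. The first term is maximized by accepting when $\Lambda_1>0$, and $\Lambda_1$ is Gaussian with variance $s^2\mu_p$. If $p$ is odd, then $\Lambda_1=0$ and the advantage is $\E_0[X\Lambda_2]+O(\beta^3)$. Here $\Lambda_2=(s^2/2)\sum_i\lambda_i(g_i^2-1)$, where the $g_i$ are independent standard Gaussians and the $\lambda_i$ are the eigenvalues of $\E(vv^\top)^{\otimes p}$. This matrix is $O(N^{-p})$ times a sum over pairings of its $2p$ indices. As $p$ is odd, each pairing has operator norm at most $N^{(p-1)/2}$. So $\max_i\lambda_i^2=O(N^{-p-1})$, while $\sum_i\lambda_i^2=\mu_{2p}=\Theta(N^{-p})$. Thus $\Lambda_2$ is asymptotically Gaussian, with variance $s^4\mu_{2p}/2$. In both cases, the mean of the positive part is asymptotic to the standard deviation divided by $\sqrt{2\pi}$.

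For (c), take $j=1$ and $D=2$. Then $\Lambda_0=0$, and $\Lambda_1$ is an isotropic Gaussian vector with $\E_0|\Lambda_1|^2=s^2\mu_{p+1}$. The best choice is $u=\Lambda_1/|\Lambda_1|$.

For (d), let $P=\sum_{d<D}\Lambda_d$ with $j=0$, and keep $T$ with probability $a=1/\max(1,2P)$. Then $|aP-1/2|\leq2^D|P-1|^D$. By Gaussian hypercontractivity, this has mean $O(\beta^D)$ under $\E_0$. Applying (a) to $aX$ gives $\E_s[aX]=\E_0[X]/2+O(\beta^D)$ for every test $X$, including $X=1$.
\end{proof}
\end{corollary}

The rest of the proof is devoted to \cref{guide}. It follows \cref{outline}, in which each step builds a new algorithm by calling the previous one. The unstable fixed point $\rho_*$ is defined by
\be
\label{fixedpoint}
\sqrt p\,s\,\rho_*^{p-2}=\sqrt N.
\ee
By \cref{range}, $\rho_*=\Omega(N^{-1/4})$, and $\rho_*$ is as small as we like when $C$ is large. We also put $z_*=s\rho_*^p=\Theta(\sqrt\ell)$.

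\begin{algorithm}
\caption{From a guiding state to the spike}
\begin{itemize}
\item[1.] Turn the state on $j$ bosons into a state on $p$ bosons with overlap much larger than $1/s$ (\cref{bosons}).
\item[2.] Round this state to a product state, and amplify the success probability (\cref{rounding}).
\item[3.] Raise the overlap of the resulting vector almost to $\rho_*$ (\cref{multistep}).
\item[4.] Using a slightly larger strength, cross $\rho_*$ and recover $v$ (\cref{recovery}).
\end{itemize}
\label{outline}
\end{algorithm}

Some steps involve a discrete choice, such as the value of $L$ in \cref{level}, whose correct value depends on $\mathcal A$ but not on the instance. We treat these choices as known, and guess them at the end.

\section{Reducing the Number of Bosons}
\label{bosons}

An \emph{estimator of order $m$ at $(n,s')$} is a bounded function $W(T)$, with values in the symmetric tensors of order $m$, which commutes with the action of $O(n)$ and has $\E|W|^2\leq1$. Its \emph{correlation} is $\omega=\E\ip{W}{\vp m}$. By symmetry, these two expectations are unchanged if we condition on any value of $v$. For $m\geq2$, we also define
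$$\kappa=\E\bigl[\ip{W}{e\otimes e\otimes\vp{(m-2)}}\mid v\bigr],$$
which is the same for all pairs of orthogonal unit vectors $v,e$.

We first define the ghost step. Let $e$ be the last basis vector of $\R^n$. Given an instance $T$ at $(n-1,s')$, pad it to a tensor $T^+$ in dimension $n$. For $1\leq i\leq p$, take the slice of $T^+$ whose $i$-th index is $n$ and whose other indices are less than $n$. Let $g$ be the sum of these $p$ slices divided by $\sqrt p$. It is a standard Gaussian tensor of order $p-1$, independent of $T$. Let $W_e$ be the slice of $W(T^+)$ whose first index is $n$ and whose other indices are less than $n$. Define
\be
\label{ghostdef}
W^{\rm gh}(T)=\sqrt{n-1}\;{\rm Sym}\;\E[W_e\otimes g\mid T],
\ee
where ${\rm Sym}$ is the projection onto symmetric tensors.

\begin{lemma}
\label{ghost}
Let $W$ be an estimator of order $m\geq2$ at $(n,s')$. Then $W^{\rm gh}$ is an estimator of order $m+p-2$ at $(n-1,s')$, with correlation
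$$\frac{\sqrt{n-1}}{\sqrt p\,s'}\bigl(\omega-(m-1)\kappa\bigr).$$
\begin{proof}
The definition commutes with $O(n-1)$. By Bessel's inequality, $|W^{\rm gh}|^2\leq(n-1)\,\E[|W_e|^2\mid T]$, so $W^{\rm gh}$ is bounded. Fix $v\perp e$. The mean squared norm of the contraction of $W$ with a unit vector $e'\perp v$ does not depend on $e'$. Summing over an orthonormal basis of $v^\perp$ gives $(n-1)\E|W_e|^2\leq\E|W|^2\leq1$.

Let $R_a$ be the rotation in the plane of $v$ and $e$ with $R_av=v\cos a+e\sin a$. Let $M(w)$ be the mean of $W$ when the spike is $w$. We compute the derivative of $\ip{M(R_av)}{e\otimes\vp{(m-1)}}$ at $a=0$ in two ways.

First, the mean of the input has derivative $s'\sum_i\vp{(i-1)}\otimes e\otimes\vp{(p-i)}$. Differentiating the Gaussian density therefore gives
$$\sqrt p\,s'\,\E\bigl[\ip{W_e}{\vp{(m-1)}}\ip{g}{\vp{(p-1)}}\bigr]=\frac{\sqrt p\,s'}{\sqrt{n-1}}\,\E\ip{W^{\rm gh}}{\vp{(m+p-2)}}.$$
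Second, $M(R_av)=R_a^{\otimes m}M(v)$, and the derivatives of $R_a^{-1}e$ and $R_a^{-1}v$ are $v$ and $-e$. Since $M(v)$ is symmetric, this gives $\omega-(m-1)\kappa$.
\end{proof}
\end{lemma}

This step loses the signal when $(m-1)\kappa$ is close to $\omega$. In that case we instead contract two indices of $W$ with each other, which we denote $\Tr W$.

\begin{lemma}
\label{trace}
Let $W$ be an estimator of order $m\geq2$ at $(n,s')$, with $(m-1)\kappa\geq\omega/2>0$. Then $\sqrt{(m-1)/(n+m-2)}\;\Tr W$ is an estimator of order $m-2$ with correlation at least $(\omega/2)\sqrt{n/m}$.
\begin{proof}
We claim that $\Tr$ has squared operator norm at most $(n+m-2)/(m-1)$ on symmetric tensors of order $m$. Its adjoint is $U\mapsto{\rm Sym}(I\otimes U)$. Sorting permutations by where they send the two indices of $I$ gives
$$m(m-1)\,|{\rm Sym}(I\otimes U)|^2=\bigl(2n+4(m-2)\bigr)|U|^2+(m-2)(m-3)\,|\Tr U|^2.$$
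The last term is absent for $m\leq3$, and otherwise it is at most $(m-2)(n+m-4)|U|^2$ by induction. So the right side is at most $m(n+m-2)|U|^2$, proving the claim. Finally,
$$\E\ip{\Tr W}{\vp{(m-2)}}=\omega+(n-1)\kappa\geq\frac\omega2\cdot\frac{n+m-2}{m-1},$$
and $(n+m-2)/(m-1)\geq n/m$.
\end{proof}
\end{lemma}

\begin{lemma}
\label{descent}
Assume the hypotheses of \cref{guide}, and let $K=\sqrt{C/(8p)}$. For some $1\leq b\leq j$, there is an algorithm at $(N-b,s)$, using $N^{O(j)}$ time and calls, which outputs a unit tensor $X'$ of order $pb$ with
$$\E\ip{X'}{\vp{pb}}^2\geq\tfrac12\bigl(K\sqrt j/s\bigr)^{2b}.$$
\begin{proof}
Start with $W={\rm Sym}\,\E[X\otimes X\mid T]$. This is an estimator of order $2j$ with correlation at least $(Cj/N)^{j/2}$. Perform $j$ steps, using \cref{trace} when $(m-1)\kappa\geq\omega/2$ and \cref{ghost} otherwise. Before each step the order is between $2$ and $pj$, and $n-1\geq N/2$. So a trace step multiplies the correlation by at least $\sqrt{N/(8pj)}$, and a ghost step by at least $\sqrt{N/(8p)}/s$.

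If there are $b$ ghost steps, the final order is $2j-2(j-b)+(p-2)b=pb$, and the final correlation is at least $K^j(\sqrt j/s)^b$. An estimator has correlation at most $1$, and $K>1$, so $b\geq1$.

Every step is linear. So, omitting the conditional expectations gives an unbiased sample of the final estimator from a single call to $\mathcal A$. Its norm is at most $N^{b/2}|g_1|\cdots|g_b|$, where the $g_i$ are the independent Gaussian tensors of the ghost steps. Its second moment is thus at most $N^{pb}$. The average $\overline W$ of $N^{pb}$ samples has the same correlation and has $\E|\overline W|^2\leq2$. Output $X'=\overline W/|\overline W|$ and apply the Cauchy--Schwarz inequality.
\end{proof}
\end{lemma}

Here and below, normalizing the zero tensor gives an arbitrary unit tensor. We next remove the bosons $p$ at a time.

\begin{lemma}
\label{contract}
Suppose that we are given $\theta>0$, a unit tensor of order $pb$ with overlap at least $\theta^b$, and $b-1$ fresh instances of strength $3/\theta$. In time $N^{O(b)}$, we can output a unit tensor of order $p$ whose overlap is at least $\theta/12$ with probability at least $8^{-b}$.
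\begin{proof}
Call the given tensor $X_b$. Regard a tensor $X_i$ of order $pi$ as a matrix whose rows are labelled by its first $p$ indices, and put $f_i=|X_i^\top\vp p|$. Let $X_{i-1}$ be the normalization of $X_i^\top T_i$, where $T_i=(3/\theta)\vp p+G_i$ is fresh.

Suppose that $X_i$ has overlap at least $\theta^i$ and that $f_i<\theta/3$. The noise is symmetric, so $|\ip{X_i^\top T_i}{\vp{p(i-1)}}|\geq3\theta^{i-1}$ with probability at least $1/2$. Since $\E|X_i^\top G_i|^2=1$, we have $|X_i^\top T_i|\leq3$ with probability at least $3/4$. So $X_{i-1}$ has overlap at least $\theta^{i-1}$ with probability at least $1/4$. As $f_1$ is the overlap of $X_1$, with probability at least $4^{1-b}$ some $f_i$ is at least $\theta/3$.

Choose $i$ uniformly, and output the normalization of $X_ig$ for a standard Gaussian $g$. With probability at least $1/4$, both $|\ip{X_ig}{\vp p}|\geq f_i/2$ and $|X_ig|\leq2$. The total success probability is at least $4^{-b}/b\geq8^{-b}$.
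\end{proof}
\end{lemma}

\section{Rounding to a Product State}
\label{rounding}

We now show that a state on $p$ bosons with overlap much larger than $1/s$ can be replaced by a product state with almost the same overlap. We can afford to lose only a factor close to $1$, as we need to approach $\rho_*$ closely.

We begin with matrices. Let $Y=xy^\top+G$, where $x,y$ are unknown vectors and $G$ is standard Gaussian. Assume that the dimensions and $|x||y|$ are at most $N^p$. We are given a matrix $X_0$, independent of $G$, with $|X_0|=1$ and $|x^\top X_0y|\geq B$ for a known $B$. For $0<\delta\leq1/2$, put
$$B_k=(1+\delta/4)^kB,\qquad\tau_k=2(k+1).$$
Since $\sum_{k\geq0}\tau_k^{-2}<1$, we can split $Y$ and rescale to get independent matrices $Y_k=xy^\top+\tau_kG_k$.

\begin{algorithm}
\caption{Rounding a matrix. Repeat for $k=0,1,\ldots$ while $B_k\leq N^p$.}
\begin{itemize}
\item[1.] Write $Y_k$ in the bases of left and right singular vectors of $X_k$, ordered by decreasing singular value.
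\item[2.] If, for some $r,r'\geq1$, the upper left $r\times r'$ block of $Y_k$ has norm at least $(1-\delta/2)B_k\sqrt{rr'}$, then output the leading left and right singular vectors $a,a'$ of this block, and stop.
\item[3.] Otherwise, let $X_{k+1}$ be the normalization of $X_kY_k^\top X_k$.
\end{itemize}
\label{roundalg}
\end{algorithm}

\begin{lemma}
\label{matrix}
Except with probability $O(\delta^{-5}B^{-2})$, \cref{roundalg} outputs unit vectors $a,a'$ with $\ip ax\ip{a'}y\geq(1-\delta)B$.
\begin{proof}
Let $E_k=\delta B_k/20$ and $S_k=|X_k^\top x|\,|X_ky|$. Consider the following events.
\begin{itemize}
\item[(i)] Every upper left $r\times r'$ block of $\tau_kG_k$ has norm at most $E_k\sqrt{rr'}$.
\item[(ii)] $\tau_k|X_kG_k^\top X_k|\leq E_k$.
\item[(iii)] $\tau_k|x^\top X_kG_k^\top X_ky|\leq E_kS_k$.
\end{itemize}
The matrix $G_k$ is independent of $X_k$, so each event fails with probability $O(\tau_k^2/E_k^2)$. For (ii) and (iii) this is Markov's inequality for the square. For (i), sum the bound $\Pr[\chi^2_d>\lambda d]\leq(\sqrt2\,e^{-\lambda/4})^d$ over $d=rr'$. Summing over $k$, all the events hold except with probability $O(\delta^{-5}B^{-2})$. Assume that they do.

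Suppose that the algorithm stops in round $k$. The block of $xy^\top$ has rank one and norm at least $((1-\delta/2)B_k-E_k)\sqrt{rr'}$. So the leading singular value of the block of $Y_k$ is at least $((1-\delta/2)B_k-2E_k)\sqrt{rr'}$. Subtracting the noise once more gives $\ip ax\ip{a'}y\geq(1-\delta/2)B_k-3E_k\geq(1-\delta)B$.

Suppose instead that it does not stop, and that $|x^\top X_ky|\geq B_k$. The squared singular values of $X_k$ form a nonincreasing probability vector, which is a mixture of uniform distributions on sets $\{1,\ldots,r\}$. Hence, in the singular bases, $|X_k^\top x|^2\leq\max_r r^{-1}\sum_{i\leq r}x_i^2$, and similarly for $y$. So $S_k$ is at most the largest norm of an upper left block of $xy^\top$ divided by $\sqrt{rr'}$. This gives $S_k\leq(1-\delta/2)B_k+E_k\leq B_k$. Now
$$X_kY_k^\top X_k=(X_ky)(X_k^\top x)^\top+\tau_kX_kG_k^\top X_k,$$
so by (ii) and (iii),
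$$x^\top X_{k+1}y\geq\frac{B_k^2-E_kS_k}{S_k+E_k}\geq\frac{1-\delta/20}{1-2\delta/5}\,B_k\geq B_{k+1}.$$
Since $|x^\top X_ky|\leq N^p$ for all $k$, the algorithm must stop at step 2 in some round.
\end{proof}
\end{lemma}

The next lemma combines rounding with amplification of the success probability.

\begin{lemma}
\label{amplify}
For $0<\delta\leq1/2$ there is a constant $C_\delta$, depending also on $p$, with the following property. Let $\eta,q\in(0,1]$, $n\leq N$ and $s'\leq N^p$. Suppose that an algorithm at $(n,s')$ outputs a unit tensor of order $p$ whose overlap is at least $\theta$ with probability at least $q$, where
\be
\label{ampcond}
s'\theta\geq(C_\delta/\eta)\sqrt{\log(2/q)}.
\ee
Then there is an algorithm at $(n,(1+\eta)s')$ which outputs a unit vector $u$ with $|\ip uv|^p\geq(1-\delta)\theta$ with probability at least $1-q$. It makes at most $(2/q)^{C_\delta/\eta}$ calls and uses time $N^{O(1)}$ per call.
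\begin{proof}
We first round, using $p-1$ fresh instances of strength $t=s'\sqrt{\eta/(2p)}$. Suppose that the current tensor is $a_1\otimes\cdots\otimes a_i\otimes X$, with all factors of unit norm; initially $i=0$. Contract the first $i$ indices of a fresh instance with $a_1,\ldots,a_i$. The result is a matrix $xy^\top+G$ with $x=t\ip{a_1}v\cdots\ip{a_i}v\,v$ and $y=\vp{(p-i-1)}$. The quantity $|x^\top Xy|$ is $t$ times the current overlap. Apply \cref{matrix}, with $\delta/(2p)$ in place of $\delta$ and with $B=(1-\delta/(2p))^i\,t\theta$, and replace $X$ by $a\otimes a'$. By \cref{ampcond}, each application fails with probability at most $1/(2p)$.

After $p-1$ applications we have a product of $p$ vectors with overlap at least $(1-\delta/2)\theta$. Output one factor $u$ at random. This is an algorithm of strength $s_1=s'\sqrt{1+\eta/2}$ which, for each $v$, achieves $|\ip uv|^p\geq(1-\delta/2)\theta$ with probability at least $q/(2p)$.

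Now split the input into $T_2$ and $T_3$, of strengths $s_2=s'\sqrt{1+3\eta/2}$ and $s_3=s'\sqrt{\eta/2}$. Run the algorithm just described $M$ times on $rT_2+\sqrt{1-r^2}\,Z$, with $r=s_1/s_2$ and new noise $Z$ each time. We have $1-r\geq\eta/5$. Fix $v$, and call the noise of $T_2$ bad if, given this noise, a run succeeds with probability less than $q_1=(q^2/(6p))^{5/\eta}$. The bad set has probability less than $q/3$. Otherwise \cref{rhc}, with $f$ the success probability and $h$ the indicator of the bad set, would give $\E[fh]\geq q_1$, which is impossible. So, for $M=\lceil q_1^{-1}\log(3/q)\rceil$, some run succeeds except with probability $2q/3$.

Among the $M$ outputs, choose the one maximizing $|\ip{T_3}{u^{\otimes p}}|$. Except with probability $q/3$, the noise contributes at most $\sqrt{2\log(6M/q)}$ to each of these quantities. By \cref{ampcond}, this is at most $s_3\delta\theta/4$. So the chosen vector has $|\ip uv|^p\geq(1-\delta)\theta$.
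\end{proof}
\end{lemma}

We can now carry out the first two steps of \cref{outline}.

\begin{lemma}
\label{start}
Fix $0<\delta\leq1/2$ and $z_0\geq1$. Assume the hypotheses of \cref{guide}, with $C$ large in terms of $\delta$ and $z_0$. Then there is an algorithm at $(n,(1+\delta)^2s)$, for some $N-j\leq n\leq N$, which uses $N^{O(j)}$ time and calls, and outputs a unit $u$ with $s|\ip uv|^p\geq z_0$ with probability at least $1-\delta$.
\begin{proof}
Apply \cref{level}, with parameter $1/2$, to the overlap in \cref{descent}. For some $1\leq L\leq3s^b$, this overlap is at least $\theta^b$ with probability at least $L^{-3}/4$, where
$$\theta=L^{1/b}K\sqrt j/(3s).$$
Apply \cref{contract}. Its fresh instances have total squared strength at most $9b/\theta^2\leq81s^2/K^2\leq\delta s^2$. So, at strength $(1+\delta)s$, we obtain overlap $\theta/12$ on $p$ bosons with probability at least $q=\delta\,8^{-b}L^{-3}/4$.

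Now $\log(2/q)=O(b+\log L)=O(jL^{1/b})$, while $s\theta/12=KL^{1/b}\sqrt j/36$. So \cref{ampcond} holds with $\eta=\delta$ when $K$ is large. Then \cref{amplify} gives $s|\ip uv|^p\geq K/72\geq z_0$ with probability at least $1-\delta$. Since $1/q=N^{O(j)}$, the cost is $N^{O(j)}$.
\end{proof}
\end{lemma}

\section{Multi-Step Improvement of the Overlap}
\label{multistep}

We now alternate ghost steps with rounding. In this section, the constants in $O(\delta)$ depend only on $p$.

\begin{lemma}
\label{boost}
Let $\delta$ be small, let $z_0$ be large in terms of $\delta$, and let $j\leq\delta N$. With $N^{O(\log\log\ell)}$ time and calls to the algorithm of \cref{start}, we obtain an algorithm at some $(n,s')$, where $(1-O(\delta))N\leq n\leq N$ and $s'\leq(1+O(\delta))s$, whose unit output obeys
$$\Pr\bigl[\,|\ip uv|\geq(1-O(\delta))\rho_*\bigr]\geq1-\delta.$$
If we ask only for overlap $N^{-\gamma}\rho_*$, with $\gamma>0$ fixed and $z_0$ large in terms of $\gamma$ too, then $N^{O(1)}$ time and calls suffice.
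\begin{proof}
We use at most $k$ rounds, where $k=O(\log\log z_*)$ is fixed below. Each round lowers the dimension by one and multiplies the strength by $1+\eta$, with $\eta=\delta/k$. So the stated bounds on $n$ and $s'$ hold throughout. We keep a number $x$ such that the current algorithm has overlap at least $x\rho_*$ with probability at least $1-\delta$. Initially $x^pz_*=z_0$, and $x$ will only increase. A round is performed only when $x<1$, and in that case $z_*\geq z_0$ is large.

The estimator $W=\E[u\otimes u\mid T]$ has $\omega\geq(1-\delta)x^2\rho_*^2$ and $\kappa\leq1/(n-1)$. Also $x^2\rho_*^2\geq s^{-2/p}\geq N^{-1/2}$, so $\kappa\leq\delta x^2\rho_*^2$. By \cref{ghost,fixedpoint}, $W^{\rm gh}$ has order $p$ and correlation at least $(1-O(\delta))x^2\rho_*^p$. Average $\lceil N^p/\delta\rceil$ samples and normalize, as in \cref{descent}. The average has second moment at most $1+\delta$, so the root mean square overlap is at least $(1-O(\delta))x^2\rho_*^p$.

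By \cref{level}, for some $L\geq1$ the overlap is at least $\theta=(1-O(\delta))Lx^2\rho_*^p$ with probability at least $q=\delta L^{-3}/2$. Since $x^pz_*\geq1$,
$$s\theta\geq Lx^2z_*/2\geq Lz_*^{1-2/p}/2\geq Lz_*^{1/3}/2.$$
The right side of \cref{ampcond} is $O(k\sqrt{1+\log L})$, so that condition holds when $z_0$ is large. Then \cref{amplify} gives a new algorithm, with failure probability at most $\delta$, in which $x$ is replaced by $x'$, where
\be
\label{recursion}
x'^p=aLx^2.
\ee
Here $a=1-O(\delta)$ is a fixed number less than $1$.

We stop as soon as $x\geq a^2$. Until then, \cref{recursion} and $p\geq3$ give
$$\log(a/x')\leq\tfrac23\log(a/x).$$
Initially $\log(1/x)\leq\log z_*$. So $x$ increases, and we stop within $k=O(\log\log z_*)$ rounds. Since $z_*\leq\sqrt N$, a constant number of rounds suffices to reach $x\geq N^{-\gamma}$.

It remains to bound the cost. As $x<1$ in each round, $aL\leq(x'/x)^p$. An overlap is at most $1$, so the product of $aL$ over all rounds is at most $s$. The number of calls is therefore at most
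$$\prod_{\rm rounds}\lceil N^p/\delta\rceil\,(4L^3/\delta)^{C_\delta k/\delta}=N^{O(k)}e^{O(k^2)}=N^{O(k)},$$
and the running time obeys the same bound.
\end{proof}
\end{lemma}

\section{Recovery}
\label{recovery}

Near $\rho_*$, a forward step of the power method needs the full strength $s$, so we cannot afford a fresh instance for it. We instead reuse one tensor. To keep the noise independent of the vector that it acts on, we leave out blocks of coordinates, as in the cavity method \cite{mpv}.

\begin{lemma}
\label{cross}
Fix $0<\epsilon<1$ and $R\geq2$. There is a $\delta>0$ such that the following holds when $C$ in \cref{range} is large. Suppose that an algorithm at $(n,s')$, with $(1-\delta)N\leq n\leq N$ and $s'\leq(1+\delta)s$, achieves overlap $(1-\delta)\rho_*$ with probability at least $1-\delta$. Then an algorithm at $(N,(1+\epsilon)^3s)$, using $O(1)$ calls and polynomial time, achieves overlap $R\rho_*$ with probability at least $N^{-O(1)}$.
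\begin{proof}
Choose an integer $h$ with $(1+\epsilon)^h\geq2R$. Then choose an integer $M>2h$, and then $\delta\leq\min(\epsilon,M^{-h}/8)$, such that
$$x_0=(1-\delta)\sqrt{1-2h/M}\quad\text{obeys}\quad x_0^p\geq1/(1+\epsilon).$$
Divide the coordinates into $M$ blocks of nearly equal size, and let $v_c$ be the part of $v$ in block $c$. With probability $1-o(1)$, every $|v_c|^2\leq2/M$. Fix such a $v$. For a set $S$ of at most $h$ blocks, let $V_S$ be the span of the coordinates \emph{outside} these blocks, and let $v_S$ be the projection of $v$ onto $V_S$. Then $|v_S|^2\geq1-2h/M$. We define unit vectors $u_S\in V_S$, using only the entries of the input $T$ whose indices all lie in $V_S$.

Let $|S|=h$. The restriction of $T$ to $V_S$ has dimension at most $n$, spike $v_S/|v_S|$, and strength $(1+\epsilon)^3s|v_S|^p\geq s'$. Guess this strength, rounded up to a multiple of $\delta$. Use the guess to lower the strength to $s'$, pad to dimension $n$, and call the given algorithm. Project its output onto $V_S$ and normalize, giving $u_S$. If the guess is right, the input to the call is within total variation distance $\delta$ of one of strength exactly $s'$. All the guesses are right with probability $N^{-O(1)}$, and we condition on this. Then, except with probability $2\delta M^h\leq1/4$, all these $u_S$ have overlap at least $x_0\rho_*$ with $v$.

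Let $|S|<h$. For each block $c\notin S$, contract $T$ with $u_{S\cup\{c\}}$ on all indices but one, and restrict the remaining index to block $c$. Sum over the $p$ positions of that index and divide by $\sqrt p$. This gives
$$y_c=\sqrt p\,(1+\epsilon)^3s\,\ip{u_{S\cup\{c\}}}{v}^{p-1}v_c+g_c.$$
The entries used have exactly one index in block $c$, so they are independent of $u_{S\cup\{c\}}$. Hence $g_c$ is a standard Gaussian vector on that block. Let $u_S$ be the normalization of $y=\sum_{c\notin S}y_c$.

We analyze this process with the sign of each $u_S$ chosen so that $\ip{u_S}v\geq0$. As $v$ is fixed, this does not affect the independence just used. The algorithm guesses the $O(1)$ signs, and is right with constant probability.

By a union bound, with probability $1-o(1)$ we have $|\ip{g_c}{v_c}|\leq\log N$ and $\sum_c|g_c|^2\leq(1+o(1))N$ for every $S$. Suppose that, for a given $S$, all the $u_{S\cup\{c\}}$ have overlap between $x\rho_*$ and $R\rho_*$, where $x\geq x_0$. Then, by \cref{fixedpoint},
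$$\ip yv\geq(1+\epsilon)^3\sqrt N\rho_*x^{p-1}|v_S|^2-M\log N,\qquad|y|\leq\sqrt N\bigl(1+o(1)+8R^{p-1}\rho_*\bigr).$$
Here $x^{p-2}|v_S|^2\geq x_0^p\geq1/(1+\epsilon)$. Also $\sqrt N\rho_*=\Omega(N^{1/4})$, and $\rho_*$ is small. So $\ip{u_S}v\geq(1+\epsilon)x\rho_*$.

Since $x_0(1+\epsilon)^h\geq R$, induction shows that some $u_S$ has overlap at least $R\rho_*$. Output one of the $O(1)$ vectors $u_S$ at random.
\end{proof}
\end{lemma}

\begin{proof}[Proof of \cref{guide}]
For the first procedure, it suffices to use strength $(1+O(\epsilon))s$ and then rescale $\epsilon$. Take $R=30\sqrt p/\epsilon$. Choose $\delta$ in \cref{boost} small enough that its conclusion meets the hypothesis of \cref{cross}. Then choose $z_0$, and finally $C$. Together, \cref{start,boost,cross} give a vector $u$ with overlap at least $R\rho_*$, with probability $N^{-O(1)}$, at cost $N^{O(j+\log\log\ell)}$.

Contract a fresh instance of strength $\epsilon s$ with $u^{\otimes(p-2)}$. The result is a matrix $\sigma vv^\top+G$ with $|\sigma|\geq30\sqrt N$. With high probability, the operator norm of $G$ is at most $3\sqrt N$. The leading left singular vector $u'$ then has overlap at least $1-6\sqrt N/|\sigma|\geq1/2$.

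So far we have assumed that the discrete choices are known. They are the sequence of $j$ steps in \cref{descent}, the value of $L$ in \cref{start}, and the number of rounds and the values of $L$ in \cref{boost}. There are at most $2^jN^{O(\log\log\ell)}$ possibilities obeying the bounds that we derived, and our cost estimates hold for each of them. Choose one uniformly at random. The resulting algorithm needs no information about $\mathcal A$, and achieves overlap $1/2$ with probability at least
$$q=2^{-j}N^{-O(\log\log\ell)}.$$
We may take $q\leq1/N$. Apply \cref{amplify} to $u'^{\otimes p}$, with $\theta=2^{-p}$, $\delta=1/2$ and $\eta=\epsilon$. Condition (\ref{ampcond}) holds because $\log(2/q)\leq N$ and $s\geq C\sqrt N$. This gives a vector $u''$ with overlap at least $1/4$, with probability at least $1-1/N$. The cost is still $N^{O(j+\log\log\ell)}$.

Finally, contract one more fresh instance of strength $\epsilon s$ with $u''^{\otimes(p-1)}$. This gives $\sigma'v+g$, where $|\sigma'|\geq4^{1-p}\epsilon s$ and, except with exponentially small probability, $|g|\leq2\sqrt N$. Its normalization has squared overlap $1-O(N/s^2)$.

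For the second procedure, use \cref{boost} with $\gamma=\epsilon/(2p)$ and omit \cref{cross}. Form the matrix from a fresh instance of strength $N^\epsilon s/4$. Then $|\sigma|\geq N^{\epsilon/2}\sqrt{N/p}/4\geq30\sqrt N$. The rest is the same, with $q=2^{-j}N^{-O(1)}$. The total strength is at most $N^\epsilon s$ and the cost is $N^{O(j)}$.
\end{proof}

\section{Can any Hamiltonian have a small density of states?}
\label{dos}

The algorithms of \cite{h26} use a spectral projector on $j$ bosons with two properties. In the spiked case it keeps most of the ideal state $\vp j$. In the unspiked case it is assumed to keep only a fraction $N^{-gj}$ of the symmetric subspace, for some $g>0$. Even if the second property fails for the Hamiltonian used there, one might hope to design a better Hamiltonian. Our last result applies to every such design. The symmetric subspace has dimension $\binom{N+j-1}{j}\leq(2eN/j)^j$.

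\begin{theorem}
\label{filter}
Assume \cref{range} and let $1\leq j\leq N/C$. Suppose that $\mathcal A$ outputs a matrix $0\leq\Pi\leq I$ on $(\mathbb C^N)^{\otimes j}$ such that
$$\E_s\langle\vp j|\Pi|\vp j\rangle\geq\frac12,\qquad\E_0\,\tr(\Pi)\leq C^{-j}\binom{N+j-1}{j}.$$
Then $\mathcal A$ yields recovery at order $j$.
\begin{proof}
We take $C$ much larger than the constants of \cref{guide,lowdeg}. Let $r=(2eN/(Cj))^j$. On pure noise, $\tr(\Pi)>16r$ has probability at most $1/16$. Suppose that it has probability at least $1/4$ in the spiked case. Then we have a test with advantage at least $3/16$. Since $\beta\leq1/C$, this violates \cref{prediction} for a scalar output and $D=1$, and so \cref{lowdeg} applies.

Otherwise, output $X={\rm Re}(\Pi)/(4\sqrt r)$ when $\tr(\Pi)\leq16r$, and $X=0$ when not. Regard $X$ as a tensor of order $2j$. Since $|\Pi|^2\leq\tr(\Pi)$, we have $|X|\leq1$. Also $\E_s\ip{X}{\vp{2j}}\geq1/(16\sqrt r)$. So
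$$\E_s\ip{X}{\vp{2j}}^2\geq\frac1{256}\Bigl(\frac{Cj}{2eN}\Bigr)^j,$$
and \cref{guide} applies with $2j$ in place of $j$.
\end{proof}
\end{theorem}

So a filter which keeps the ideal state must keep a fraction $C^{-j}$ of the symmetric subspace, with no decay in $N$, unless it already solves the problem. If the Hamiltonian can be computed classically in time $N^{O(j)}$, then so can its spectral projectors, and the resulting recovery algorithm is classical.

This bears on the multi-step algorithm of \cite{h26}, which approaches a sixth-power speedup by assuming a polynomially small density of states on smaller and smaller subsystems. If that assumption holds on $j$ bosons, then there is a classical recovery algorithm at $1+\epsilon$ times the signal, running in time $N^{O(j+\log\log\ell)}$. For large $\ell$, once $j$ is a small enough fraction of the total number of bosons, this is faster than the quantum algorithm. We have not optimized the constant in the exponent. So the argument does not exclude a gain from a single halving of the system, and it does not affect the quartic speedup.

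Two questions remain. One is whether the $\log\log\ell$ in the exponent can be removed while losing only a factor $1+\epsilon$ in the signal. The other is whether the results hold for a Boolean spike. The ghost step uses an infinitesimal rotation of $v$, and so our proof needs the Haar distribution.

\end{document}
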